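# Forward and backward projections in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Euclidean space, cyclic entropy projections onto closed convex sets with a strictly positive common point converge. This is true of Bregman's backward projections and of the forward projections of Bauschke and Noll. Orthogonal projections also converge in Hilbert space, weakly for convex sets and in norm for affine subspaces. We ask whether non-orthogonal projections obey such infinite-dimensional theorems.

Our main result concerns alternating entropy projections, of either kind, onto two closed linear families of distributions on a countable alphabet, started at finite distance from a strictly positive common point. A sequence in a compact subset of $]0,\infty[^J$ occurs, up to a constant factor, as the first $J$ coordinates of such an iteration if and only if its increments are square summable. We also prove that, among integral functionals on $L^2[0,1]$ whose integrand is $C^3$ with positive second derivative, only the quadratic ones guarantee weak convergence for two convex sets. On the positive side, cyclic forward entropy projections onto closed linear families converge in $L^1$ if the iterates are dominated by a multiple of a positive solution at finite distance from the starting point. The same statement for backward projections is false.

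2020 Mathematics Subject Classification. Primary 90C25; Secondary 47J25, 62B10, 94A17.

Key words. Alternating projections, Bregman distance, entropy, forward projection, information projection, linear family, weak convergence.

## 1 Introduction

Three theorems describe cyclic orthogonal projections onto finitely many intersecting closed sets in Hilbert space. For affine subspaces the iterates converge in norm (von Neumann [15], Halperin [11]). For convex sets they converge weakly (Bregman [7]), but not always in norm (Hundal [12]).

A Bregman distance $D$ offers two replacements for the orthogonal projection of $x$ onto a set $S$. The *backward projection* minimizes $D(\cdot,x)$ over $S$, and the *forward projection* minimizes $D(x,\cdot)$. For the entropy, these are the information projection and the reverse information projection of statistics. In finite dimensions both give convergent methods. See Bregman [8], Csiszár [9] and Bauschke and Borwein [2] for the first, and Bauschke and Noll [4] for the second.

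Less is known in infinite dimensions. Csiszár's theorem on linear families [9, Theorem 3.2] assumes a finite alphabet. Results for general alphabets, such as [5, 13, 19], require special constraints or additional conditions. The weak convergence theorem of Reich [18] assumes a weakly sequentially continuous gradient; see also [3]. This excludes even $L^p[0,1]$ with $p\ne2$. Bargetz and Medjic [1] treat subspaces under regularity assumptions. Forward entropy projections have a general existence theory [14], but we know of no convergence theory for iterating them onto general linear families.

*This paper shows that the theorems of von Neumann and Bregman fail for non-orthogonal projections, and that a version of the first survives for forward projections.* There are three results.

1. **Two linear families** (Theorem 6.1). On a countable alphabet, the standard descent inequalities make the increments of each coordinate square summable. For finitely many coordinates that stay away from zero, this is the only restriction, up to scaling. This holds for both kinds of entropy projection. In particular, every continuum in $\mathbb R^J$ has an affine copy that is the set of $\ell^1$ cluster points of an alternating sequence.

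2. **Two convex sets** (Theorem 4.1). Consider $\int_0^1\varphi(x)$, where $\varphi$ is $C^3$ and $\varphi''>0$. Unless $\varphi$ is quadratic, alternating projections of either kind can fail to converge weakly, even when all functions take values in a short compact interval.

3. **A Halperin theorem** (Theorem 3.1). On any measure space, cyclic forward entropy projections onto closed linear families converge in $L^1$ if $y_n\le Mc$ for a positive solution $c$ with $D(c,y_0)<\infty$. The backward sequences in Theorem 6.1 satisfy these bounds and may still diverge.

Section 2 fixes notation. Sections 3 and 4 prove the third and the second result. Section 5 builds the pieces from which the main result is assembled in Section 6.

## 2 Setting and some facts

### Distances and projections

Let $\varphi$ be strictly convex and differentiable on an open interval $I$. For $I$-valued functions on a measure space $(\Omega,\mu)$, put
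$$D(x,y)=\int\big(\varphi(x)-\varphi(y)-\varphi'(y)(x-y)\big)\,d\mu .$$
The integrand is extended to the endpoints of $I$ by lower semicontinuity. A projection, forward or backward, always means a minimizer with finite value. A sequence $(y_n)_{n\ge0}$ is *alternating* for $S_1,S_2$ if $y_n$ is a projection of $y_{n-1}$ onto $S_1$ for odd $n$, and onto $S_2$ for even $n\ge2$. All projections in one sequence are of the same kind.

Except in Corollary 3.2 and Section 4, $\varphi(t)=t\ln t-t$ is the **entropy** and all points are probability densities. Then $D(x,y)=\int x\ln(x/y)$.

**Definition 2.1** [9]. A set of densities is a *linear family* if it contains every density that is an affine combination of two of its members. It is *closed* if it is closed in $L^1$.

For example, prescribing the expectations of any collection of bounded functions defines a closed linear family.

### The descent inequalities

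**Fact 2.2.** Densities satisfy Pinsker's inequality $\|x-y\|_1^2\le2D(x,y)$. If $y$ is the backward projection of $x$ onto a convex set $S$ of densities, then [9, Theorem 2.2]
$$D(c,x)\ge D(c,y)+D(y,x)\qquad(c\in S).$$

For $a>-1$, we will use the function
$$h(a):=a-\ln(1+a)\ \ge\ \tfrac14\min\{a^2,|a|\}.\tag{1}$$
The next lemma is the integral form of [4, Lemma 3.6 and Remark 3.8]; compare [10].

**Lemma 2.3.** Let $y$ be a forward projection of a density $x>0$ onto a convex set $S$ of densities. Then $y>0$. With $a=x/y-1$, the function $as$ is integrable for every $s\in S$, and $\lambda(s):=-\int as\ge0$. If $c\in S$ and $D(c,x)<\infty$, then
$$D(c,x)-D(c,y)=\lambda(c)+\int c\,h(a).$$

*Proof.* Finiteness of $D(x,y)$ gives $y>0$ almost everywhere. For $0<t<\frac12$, comparison with $(1-t)y+ts$ gives
$$\int\frac xt\ln\Big(1-t+\frac{ts}y\Big)\le0.$$
The integrand is at least $-2x$, so Fatou's lemma yields $\int sx/y\le1$. This proves the statement on $\lambda$. The identity follows by integrating $c\ln(c/y)=c\ln(c/x)+ca-c\,h(a)$. $\square$

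## 3 Forward projections onto linear families

**Theorem 3.1.** Let $L_1,\dots,L_N$ be closed linear families with a common point $c>0$, and let $(y_n)$ be a sequence of cyclic forward entropy projections onto them. Suppose that $D(c,y_0)<\infty$ and that $y_n\le Mc$ for all $n$ and some constant $M$. Then there is $\bar y\in\bigcap_iL_i$ such that $D(\bar y,y_n)\to0$ and $\|y_n-\bar y\|_1\to0$.

*Proof.* Replacing $\mu$ by $c\mu$ and dividing all densities by $c$, we assume $c=1$. We also take $M>1$. Let $a_k$ and $\lambda_k$ be given by Lemma 2.3 for the step from $y_{k-1}$ to $y_k$, and set
$$d_k=\lambda_k(1)+\int h(a_k),\qquad R_n=\sum_{k>n}d_k,\qquad \tau_m=\sum_{j=m+1}^{m+N}\sqrt{d_j}.$$
By that lemma, $R_0\le D(1,y_0)<\infty$. Hence $R_n\to0$ and $\sum\tau_m^2<\infty$.

`Claim 1`: If $s\le M$ belongs to the family used in step $k$, then $\lambda_k(s)\le M\lambda_k(1)$.

The density $(M-s)/(M-1)$ is an affine combination of $1$ and $s$. It therefore lies in the family, and $\lambda_k$ is nonnegative there.

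`Claim 2`: $D(y_m,y_n)\le5MR_n+4M\tau_m\sqrt{mR_n}$ for $m>n$.

Since $|y_{j-1}-y_j|\le M\min\{|a_j|,1\}$, inequality (1) gives $\|y_{j-1}-y_j\|_2\le2M\sqrt{d_j}$. Given $k$, pick $m'\in\{m+1,\dots,m+N\}$ with $m'\equiv k\pmod N$. The function $v=y_{m'}-y_m$ satisfies $|v|\le M$ and $\|v\|_2\le2M\tau_m$. Now
$$\int y_m\ln\frac{y_k}{y_{k-1}}=\int y_mh(a_k)+\lambda_k(y_{m'})+\int a_kv .$$
By `Claim 1`, the first two terms add up to at most $Md_k$. By (1), the set $\{|a_k|\le1\}$ contributes at most $4M\tau_m\sqrt{d_k}$ to the third term, and its complement contributes at most $4Md_k$. Sum over $n<k\le m$ and apply the Cauchy–Schwarz inequality.

`Conclusion`: Along some subsequence, $m\tau_m^2\to0$ and $y_m$ converges weakly in $L^2$ to a density $\bar y$. The convex functional $D(\cdot,y_n)$ is weakly lower semicontinuous. Thus $D(\bar y,y_n)\le5MR_n$ for every $n$. Pinsker's inequality gives $y_n\to\bar y$ in $L^1$, and closedness gives $\bar y\in\bigcap_iL_i$. $\square$

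The comparison with a late iterate whose neighbouring steps are unusually short is a Hilbert space device; see Boyle and Dykstra [6] and Sakai [20].

For the **Fermi–Dirac entropy** $\varphi(t)=t\ln t+(1-t)\ln(1-t)$ of [4, Example 2.16], no hypothesis on the iterates is needed.

**Corollary 3.2.** Let $\mu$ be a probability measure and $\varphi$ the Fermi–Dirac entropy. Let $S_1,\dots,S_N$ be closed affine subspaces of $L^2(\mu)$ with a common point $c$ satisfying $\varepsilon\le c\le1-\varepsilon$ for some $\varepsilon>0$. If $D(c,y_0)<\infty$, then the cyclic forward projections onto the sets $S_i\cap\{0\le y\le1\}$ exist and converge in $L^2$ to a common point.

*Proof.* These sets are weakly compact, and $D(x,\cdot)$ is convex, lower semicontinuous and finite at $c$. So the projections exist. The map $y\mapsto(y,1-y)$ turns the sets into closed linear families on $\Omega\times\{0,1\}$, and turns $D$ into the entropy distance. Theorem 3.1 applies with $M=1/\varepsilon$. $\square$

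## 4 Projections onto convex sets

**Theorem 4.1.** Suppose $\varphi$ is $C^3$ on $I$ and $\varphi''>0$. For either kind of projection, the following are equivalent.

(i) $\varphi$ is a quadratic polynomial.

(ii) Let $I_0\subset I$ be any compact interval, and let $C_1,C_2\subset L^2[0,1]$ be intersecting closed convex sets of $I_0$-valued functions. Then every alternating sequence with an $I_0$-valued starting point converges weakly.

As in Hundal's example [12], we lift a curve to a rapidly decreasing height above a hyperplane. The new ingredient is a curve with many weak cluster points.

*Proof.* In the quadratic case the projections are orthogonal, and (ii) is Bregman's theorem [7].

Otherwise, pick $v\in I$ with $\varphi'''(v)\ne0$. Choose a compact interval $I_0$ with $v$ in its interior, so short that $\varphi''(y)+\varphi'''(y)(y-x)>0$ for $x,y\in I_0$. On $I_0$-valued functions, $D$ is then strictly convex in each variable. Put
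$$\nu(x,y)=\begin{cases}\varphi''(y)(x-y)&\text{in the forward case},\\ \varphi'(x)-\varphi'(y)&\text{in the backward case}.\end{cases}$$
A point $y$ of a convex set $C$ of $I_0$-valued functions is the unique projection of an $I_0$-valued $x$ onto $C$ as soon as
$$\langle\nu(x,y),z-y\rangle\le0\qquad(z\in C).\tag{2}$$
After rescaling the measure, we may work on three disjoint copies of $[0,1]$. We write $\mathbb E$ for the integral over one copy.

**The curve.** Let $\xi_0,\xi_1,\dots$ be independent standard normal variables on $[0,1]$, and put
$$X_t=e^{-t^2/2}\sum_{n\ge0}\frac{t^n}{\sqrt{n!}}\,\xi_n .$$
This is a smooth stationary Gaussian process with covariance $e^{-(s-t)^2/2}$. The derivative $X_t'$ is standard normal and independent of $X_t$.

Let $\psi$ be the conjugate of $\varphi$ and $u_0=\varphi'(v)$, so that $\psi'''(u_0)\neq0$. For small $\theta\ge0$ define
$$\mathcal E(\theta)=\mathbb E\,\psi(u_0+\theta\tanh\xi_0)-\psi(u_0),\qquad \mathcal M(\theta)=\mathbb E\,\psi'(u_0+\theta\tanh\xi_0).$$
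At $0$, both functions have zero first derivative and nonzero second derivative. Fix $\bar\theta>0$ so that $\psi'(u_0\pm\bar\theta)\in I_0$, and so that $\mathcal E'>0$ and $\mathcal M'\ne0$ on $]0,\bar\theta]$. With $e_0=\mathcal E(\bar\theta)/4$, define $\theta_\pm(t)$ for $t\ge1$ by
$$\mathcal E(\theta_\pm(t))=e_0\big(2\pm\sin\ln t+t^{-1/2}\big).$$
The functions $\theta_\pm$ stay in a compact subset of $]0,\bar\theta]$, and their first two derivatives tend to zero. On the first two copies of $[0,1]$, define $u=(u_+,u_-)$ and $\gamma=(\gamma_+,\gamma_-)$ by
$$u_\pm(t)=u_0+\theta_\pm(t)\tanh X_t,\qquad \gamma_\pm(t)=\psi'(u_\pm(t)).$$
Both curves have bounded first and second derivatives in $L^2$. Moreover,
$$\|u_\pm'(t)\|_2^2\ge\theta_\pm(t)^2\,\mathbb E(\tanh'\xi_0)^2.$$
Hence $q(t):=\langle u'(t),\gamma'(t)\rangle$ is bounded above and away from zero. Put
$$Q(t,s)=\langle u'(t),\gamma(s)-\gamma(t)\rangle,\qquad \delta=s-t .$$
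Taylor's formula gives, uniformly in $s,t\ge1$,
$$Q(t,s)=q(t)\delta+O(\delta^2).\tag{3}$$

`Claim 1`: Given $\delta_0>0$, we have $Q(t,s)\ge e_0t^{-3/2}$ for all large $t$ and all $s\ge t+\delta_0$.

First,
$$\langle u'(t),\gamma(t)\rangle=\frac d{dt}\big(\mathcal E(\theta_+)+\mathcal E(\theta_-)\big)=-e_0t^{-3/2}.$$
So it suffices to show that $\mathbb E[u_\pm'(t)\gamma_\pm(s)]\ge0$. Fix a sign and write $\gamma_\pm(s)=H(X_s)$. Let $R(\rho)=\mathbb E[\tanh(\xi)H(\tilde\xi)]$, where $\xi,\tilde\xi$ are jointly Gaussian and standard, with correlation $\rho$. Then $R(0)=0$, and Price's formula [17] states that
$$R'(\rho)=\mathbb E[\tanh'(\xi)H'(\tilde\xi)].$$
The ratio $H'/\tanh'$ lies between positive constants independent of $s$. Hence so does $R'$ on $[0,1]$. With $\rho=e^{-\delta^2/2}$ we obtain constants $c_1,c_2>0$ such that
$$\mathbb E[u_\pm'(t)\gamma_\pm(s)]=\theta_\pm(t)R'(\rho)\,\delta\rho+\theta_\pm'(t)R(\rho)\ge\rho\big(c_1\delta_0-c_2|\theta_\pm'(t)|\big).$$
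The claim follows because $\theta'_\pm(t)\to0$.

**The sequence.** Let $g(t)=e^{-t^3}$. For large $t$, put
$$b(t)=-\nu\big(v,v+g(t)\big)>0,\qquad \tau(t)=\frac{b(t)|g'(t)|}{q(t)}.$$
Then $\tau(t)$ lies between two positive multiples of $t^2e^{-2t^3}$. Take $t_0$ large, and use the intermediate value theorem to choose $t_k$ with $t_k-\tau(t_k)=t_{k-1}$. Then $t_k\uparrow\infty$ and $t_k-t_{k-1}\to0$. Also, $\tau(t_{k+1})/\tau(t_k)$ has a positive lower bound independent of $t_0$.

Define functions that are constant on the third copy of $[0,1]$ by
$$y_{2k}=\big(\gamma(t_k),\,v\big)\quad(k\ge0),\qquad y_{2k-1}=\big(\gamma(t_k),\,v+g(t_k)\big)\quad(k\ge1).$$
Let $C_1$ be the closed convex hull of the odd terms. Let $C_2$ consist of the $I_0$-valued functions with mean $v$ on the third copy. Every weak cluster point of the odd terms lies in $C_1\cap C_2$, so the sets intersect.

`Claim 2`: $(y_n)$ is alternating for $C_1,C_2$.

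The function $\nu(y_{2k-1},y_{2k})$ vanishes on the first two copies and is constant on the third. So (2) holds for the steps onto $C_2$.

For the steps onto $C_1$, it suffices to check (2) at $z=y_{2m-1}$ with $m\neq k$. Write $t=t_k$, $s=t_m$ and $\tau=\tau(t)$. For both kinds of projection,
$$\nu(y_{2k-2},y_{2k-1})=\big(-\tau u'(t)+O(\tau^2),\,-b(t)\big)\quad\text{in }L^2 .$$
After division by $\tau q(t)$, the required inequality takes the form
$$\Psi:=\frac{Q(t,s)+O(\tau\min\{1,|\delta|\})}{q(t)}\ \ge\ \frac{g(t)-g(s)}{|g'(t)|}.\tag{4}$$
Since $|\delta|\ge\min\{\tau(t_k),\tau(t_{k+1})\}$, we have $\tau=O(|\delta|)$. By (3), there is a constant $\Gamma>0$, independent of $t_0$, with $\Psi\ge\delta-\Gamma\delta^2$. Set $\delta_0=1/(2\Gamma)$. The right side of (4) is at most $1/(3t^2)$. For $t_0$ large enough, the following three cases prove (4).

- If $\delta\ge\delta_0$, then `Claim 1` gives $\Psi\ge1/(3t^2)$.
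- If $2/(3t^2)\le\delta\le\delta_0$, then $\Psi\ge\delta/2\ge1/(3t^2)$.
- If $\delta<2/(3t^2)$, we use that $g''$ decreases on $[t_0,\infty[$ and that $g''\big(t+2/(3t^2)\big)\sim9e^{-2}t^4g(t)$. Thus $g''\ge2\Gamma|g'(t)|$ between $s$ and $t$. By Taylor's formula, the right side of (4) is at most $\delta-\Gamma\delta^2$.

`Conclusion`: The integral of $y_{2k}$ over the first copy is $\mathcal M(\theta_+(t_k))$. It has no limit, because $\mathcal M$ is injective and $\sin\ln t_k$ has no limit. Hence (ii) fails. $\square$

**Corollary 4.2.** Let $1<p<\infty$ and $p\ne2$. There are a bounded closed convex set and a closed hyperplane in $L^p[0,1]$ that intersect, and an alternating sequence of backward projections for $\frac1p\|\cdot\|_p^p$ that has no weak limit.

*Proof.* Apply the construction to $\varphi(t)=t^p/p$ on $]0,\infty[$. The uniformly bounded set $C_1$ is closed in $L^p$. Since $D(\cdot,x)$ is strictly convex on all of $L^p$, condition (2) allows us to replace $C_2$ by the whole hyperplane. $\square$

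So the weak continuity hypothesis in [18] cannot simply be omitted.

## 5 Weighted paths

We will construct the iterates first and the linear families afterwards. Each letter of the alphabet is described by the history of its mass.

**Definition 5.1.** A *path* is a sequence $\eta=(\eta_n)_{n\ge0}$ of positive numbers with $\eta_n=1$ for all large $n$. It is *active* at time $n$ if $\eta_n\ne1$. A *design* is an at most countable family of paths with positive weights $w$ of finite sum, such that only finitely many paths are active at any one time. The sum of the weights is the *weight* of the design.

For $k\ge1$, put
$$\alpha_k=\begin{cases}\eta_{k-1}/\eta_k-1&\text{in the forward case},\\ \ln(\eta_{k-1}/\eta_k)&\text{in the backward case}.\end{cases}$$
Call $(k,m)$ *admissible* if $k,m\ge1$ are distinct and have the same parity. The *moments* of a design are the following finite sums over its paths, where $(k,m)$ is admissible in $F_{km}$:
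$$G_n=\sum w(\eta_n-1),\qquad F_{km}=\sum w\,\alpha_k(\eta_m-1),\qquad A_k=\sum w\,\alpha_k,$$
$$V_n=-\sum w\ln\eta_n,\qquad B_k=\sum w\,\eta_k\ln(\eta_k/\eta_{k-1}).$$
Moments add when designs are joined. A design is *balanced* if all $G_n$ and all $F_{km}$ vanish. A path that is active at only one time contributes nothing to any $F_{km}$.

### Removing small errors

**Lemma 5.2.** Let $W$ be a finite set of times. Prescribe values for the moments $G_n$ and $F_{km}$ with indices in $W$, and let $\varepsilon$ be the sum of their absolute values. These values are attained by a finite design of weight $O(\varepsilon)$ whose other $G$- and $F$-moments vanish. Its paths take values in $\{\frac12,1,2\}$ and are active only in $W$.

*Proof.* Let $(k,m)$ be admissible. A path active exactly at $k$ and $m$ affects no $F$-moment other than $F_{km}$ and $F_{mk}$. With unit weight, the choices $(\eta_k,\eta_m)=(2,2)$, $(2,\frac12)$, $(\frac12,2)$ give the following values of $(F_{km},F_{mk})$:
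$$\text{forward: }\ (-\tfrac12,-\tfrac12),\ (\tfrac14,1),\ (1,\tfrac14);$$
$$\text{backward: }\ (-1,-1)\ln2,\ (\tfrac12,1)\ln2,\ (1,\tfrac12)\ln2 .$$
Each triple positively spans $\mathbb R^2$. So we can realize the $F$-moments pair by pair. We then adjust each $G_n$ with a path active only at $n$, with value $2$ or $\frac12$. $\square$

The moments $A_k$, $V_n$, $B_k$ of this design are $O(\varepsilon)$, and they vanish for indices outside $W\cup(W+1)$.

### Designs for forward projections

**Lemma 5.3.** Suppose $0<\kappa\le P_n\le1$ and $\sum(P_n-P_{n-1})^2<\infty$. In the forward case, there is a balanced design of weight at most $1-\kappa/4$ with $A_k=P_k/P_{k-1}-1$ for all $k\ge1$.

*Proof.* Put $r_k=P_k/P_{k-1}$, $\ell_k=\ln r_k$ and $\sigma=\kappa/8$. Note that $\sum\ell_k^2<\infty$.

`Claim 1`: There is a design of weight $1-3\sigma$, with all paths bounded by $1$, such that $G_n<0$ and $A_k<r_k-1$ for all $n$ and $k$.

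Let $w_j=\sigma2^{-j}$ for $j\ge1$, and $\bar E=2-\ln\kappa$. Choose integers $1\le n_1<n_2<\cdots$ so that the numbers
$$s_k=|\ell_k|+\frac{\bar E}{n_{j+1}-n_j}\qquad(n_j<k\le n_{j+1})$$
satisfy
$$\sum_{n_j<k\le n_{j+1}}s_k^2\le(w_{j+1}/9)^2\qquad(j\ge1).$$
This holds if the $n_j$ and their gaps are large enough. For $n_j<k\le n_{j+1}$, put $d_k=9s_k^2/w_{j+1}$. Then $d_k\le s_k$ and $\sum_{k>n_1}d_k<1$. Define
$$E_n=1+\ln(P_n/\kappa)+\sum_{k>n}d_k\quad(n\ge n_1),\qquad E_n=E_{n_1}\quad(n<n_1).$$
Thus $1\le E_n\le\bar E$.

Let $\chi_j$ equal $1$ at $n_j$ and $0$ at the other nodes $n_i$, be affine between consecutive nodes, and be constant on $[0,n_1]$. These functions sum to $1$. For each $j\ge1$, take the path $\eta_n=\exp(-\chi_j(n)E_n/w_j)$ with weight $w_j$. At every time one of these paths is active, so $G_n<0$.

Let $n_j<k\le n_{j+1}$, and put $\Delta_i=\chi_i(k)E_k-\chi_i(k-1)E_{k-1}$. Only $\Delta_j$ and $\Delta_{j+1}$ can be nonzero. Their sum is $\ell_k-d_k$, and each has modulus at most $2s_k\le w_{j+1}$. Since $e^x-1\le x+x^2$ for $|x|\le1$,
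$$A_k=\sum_iw_i\big(e^{\Delta_i/w_i}-1\big)\le\ell_k-d_k+\frac{8s_k^2}{w_{j+1}}<\ell_k\le r_k-1 .$$

For $k\le n_1$, these paths contribute nothing to $A_k$. Add the path $\eta_n=\sigma^{\max\{n_1-n,0\}}$ with weight $1-4\sigma$. It leaves $A_k$ unchanged for $k>n_1$. For $k\le n_1$ it gives
$$A_k=-(1-4\sigma)(1-\sigma)<\kappa-1\le r_k-1 .$$
This proves `Claim 1`. Denote the moments of this design by $G^0,F^0,A^0$.

`Claim 2`: For each $m\ge0$, there is a finite design with $G_m=-G^0_m$ and $F_{km}=-F^0_{km}$ for all admissible $(k,m)$, whose other $G$- and $F$-moments vanish. Its weight and its moments $A_k$ can be made arbitrarily small. It is active only in a fixed finite set $W_m$, and each time belongs to only finitely many $W_m$.

Put $\varepsilon_m=-G_m^0>0$. For $k\ge1$ with $k\equiv m\pmod2$ and $k\ne m$, put $\beta_k=-F^0_{km}/\varepsilon_m$. (If $m=0$, put $\beta_k=0$.) For $m\ge1$, the number $\beta_k$ is an average of values $\alpha_k$ with the nonnegative weights $w(1-\eta_m)$. Hence $\beta_k>-1$.

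Every row and every column of $F^0$ has finite support. So the sets
$$W_m=\{m,m+1,m+2,m+3\}\cup\bigcup_{\beta_k\ne0}\{k,k+1\}$$
have the stated properties.

For large $K$, define a path by
$$\eta_m=K,\qquad \eta_{m+1}=K^{1/3},\qquad \eta_k=\frac{\eta_{k-1}}{1+\beta_k}\quad(k\ge1,\ k\equiv m,\ k\ne m),$$
and $\eta_n=1$ at all other times. We estimate its moments at unit weight.

- For $k\equiv m$ with $k\ne m$, we have $\alpha_k=\beta_k$. Also $|\alpha_m|\le1$ if $m\ge1$. So $F_{km}=\beta_k(K-1)$, and the other $F$-moments of this parity are $O(K^{1/3})$.
- In the opposite parity, the path is active only at $m+1$. We have $\alpha_{m+1}=O(K^{2/3})$, and $\alpha_k=O(K^{1/3})$ for $k\ne m+1$. As $(m+1,m+1)$ is not admissible, the $F$-moments of this parity are $O(K^{2/3})$.
- Finally, $G_m=K-1$, the other $G_n$ are $O(K^{1/3})$, and all $A_k$ are $O(K^{2/3})$.

Give this path the weight $\varepsilon_m/K$. It then has the desired $G$- and $F$-moments up to errors $O(K^{-1/3})$ with indices in $W_m$. Lemma 5.2 removes the errors, which proves `Claim 2`.

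`Conclusion`: Choose the $m$th design of `Claim 2` with weight at most $\sigma2^{-m-2}$ and with
$$|A_k|\le2^{-m-2}(r_k-1-A_k^0)\qquad(k\ge1).$$
For each $m$, only finitely many of these conditions are nontrivial. Joining all these designs to that of `Claim 1` gives a balanced design that still satisfies $A_k<r_k-1$.

For each $k\ge1$, add two paths active only at $k$, with values $1\pm t$ and with weight $\sigma2^{-k-2}$ each. They preserve balance. The only $A$-moment they change is $A_k$, which increases by $\sigma2^{-k-1}t^2/(1-t^2)$. A suitable $t\in\,]0,1[$ therefore gives $A_k=r_k-1$. The total weight is at most $1-2\sigma$. $\square$

### Designs for backward projections

**Lemma 5.4.** Let $\delta_k=2^{-k}/100$, and let $E_n\ge1$ for $n\ge0$. In the backward case, there is a balanced design of weight at most $\frac12$, with all paths bounded by $2$, such that $V_n=E_n$ for $n\ge0$ and $B_k=\delta_k$ for $k\ge1$.

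*Proof.* Consider the path active only at $n$ and $n+1$, with $\eta_n=e^{-K}$ and $\eta_{n+1}=1/K$. At unit weight it has $V_n=K$. Its only nonzero $F$-moment is $F_{n+2,n}=O(\ln K)$. Its $G$- and $B$-moments, and $V_{n+1}$, are also $O(\ln K)$.

Give this path the weight $(E_n-0.9\,\delta_{n+1})/K$, and balance it by Lemma 5.2 with $W=\{n,n+1,n+2\}$. Do this for every $n$, with $K=K_n$ large enough. We obtain a balanced design of weight at most $\frac14$ whose moments satisfy
$$v_n:=E_n-V_n\in[0.89\,\delta_{n+1},\,0.91\,\delta_{n+1}],\qquad |B_k|\le0.01\,\delta_k .$$
Put $b_0=v_0/2$, and $b_n=\delta_n-B_n-v_{n-1}$ for $n\ge1$. Then $0.08\,\delta_n\le b_n\le0.12\,\delta_n$ for $n\ge1$. In particular, $v_n\ge2b_n>0$ for all $n$.

Now consider two paths active only at $n$, with values $1\pm t$ and with weight $w/2$ each. They form a balanced design. Its only nonzero $V$- and $B$-moments are $V_n=B_{n+1}=w\,v(t)$ and, if $n\ge1$, $B_n=w\,b(t)$, where
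$$v(t)=-\tfrac12\ln(1-t^2),\qquad b(t)=\tfrac12\big((1+t)\ln(1+t)+(1-t)\ln(1-t)\big).$$
On $[\frac12,1[$ we have $b(t)>\frac18$. The ratio $v(t)/b(t)$ is below $2$ at $t=\frac12$ and tends to infinity as $t\to1$. So there are $t\in[\frac12,1[$ and $w\le8b_n$ with $w\,v(t)=v_n$ and $w\,b(t)=b_n$.

Adding such a pair for each $n$ gives $V_n=E_n$ and $B_k=\delta_k$. The added weight is at most $8\sum b_n<\frac14$. $\square$

## 6 Main result

In this section, densities are probability vectors on $\mathbb N$ and $\varphi$ is the entropy.

**Theorem 6.1.** Let $(p_n)_{n\ge0}$ be a sequence in a compact subset of $]0,\infty[^J$. For either kind of projection, the following are equivalent.

(i) $\sum_n\|p_n-p_{n-1}\|^2<\infty$.

(ii) There are closed linear families $L_1,L_2$, a strictly positive $c\in L_1\cap L_2$, an alternating sequence $(y_n)$ with $D(c,y_0)<\infty$, and a constant $\lambda>0$ such that
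$$\big(y_n(1),\dots,y_n(J)\big)=\lambda p_n\qquad(n\ge0).$$

When (i) holds, we can also arrange the following.

(a) All the projections are unique, and $y_0/c$ is bounded above and away from zero.

(b) There is an injective affine map $\Phi:\mathbb R^J\to\ell^1$ with $\Phi(p_n)\in L_1\cap L_2$ and $\|y_n-\Phi(p_n)\|_1\to0$.

(c) In the backward case, $y_n\le2(J+1)c$ for all $n$.

*Proof.* "(ii)$\Rightarrow$(i)": In the backward case, Fact 2.2 gives $\sum\|y_k-y_{k-1}\|_1^2\le2D(c,y_0)$. In the forward case, put $a_k=y_{k-1}/y_k-1$. Then $|y_k(j)-y_{k-1}(j)|\le\min\{1,|a_k(j)|\}$. By (1) and Lemma 2.3,
$$c(j)\sum_k|y_k(j)-y_{k-1}(j)|^2\le4D(c,y_0).$$

"(i)$\Rightarrow$(ii)": Choose $\lambda_0>0$ with $\lambda_0\|p_n\|_1\le\frac14$ for all $n$. Define probability vectors $P_n=(P_{n,0},\dots,P_{n,J})$ by
$$P_{n,i}=\lambda_0p_{n,i}\quad(1\le i\le J),\qquad P_{n,0}=1-\lambda_0\sum_{i=1}^Jp_{n,i}.$$
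Their entries have a lower bound $\kappa>0$. For each $i\in\{0,\dots,J\}$, we choose a balanced design $\Omega_i$ as follows.

- In the forward case, apply Lemma 5.3 to $(P_{n,i})_n$.
- In the backward case, put $d_k=D(P_k,P_{k-1})+\delta_k$. This sequence is summable, because $D(P_k,P_{k-1})\le\|P_k-P_{k-1}\|^2/\kappa$. Apply Lemma 5.4 with
$$E_n=1+\ln(P_{n,i}/\kappa)+\sum_{k>n}d_k .\tag{5}$$

Add to each $\Omega_i$ two copies of the constant path $1$: a marked one of weight $\kappa/8$, and another that brings the total weight to $1$. This changes no moment.

Our alphabet is the disjoint union of the $\Omega_i$, numbered so that the marked paths of $\Omega_1,\dots,\Omega_J$ come first. For a letter $\omega\in\Omega_i$ with weight $w_\omega$ and path $\eta^\omega$, and for $q\in\mathbb R^{J+1}$, define
$$\boxed{\,y_n(\omega)=P_{n,i}\,w_\omega\,\eta^\omega_n,\qquad (Tq)(\omega)=q_i\,w_\omega .\,}$$
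Each $y_n$ is a density, because the moments $G_n$ vanish. Its first $J$ coordinates are $\lambda p_n$, where $\lambda=\lambda_0\kappa/8$.

Let $c$ be the image under $T$ of the uniform probability vector. Only finitely many paths are active at any time. Hence $y_0/c$ and each ratio $y_{k-1}/y_k$ take finitely many values, all positive. This gives the bounds in (a), and $D(c,y_0)<\infty$. Statement (c) holds because the backward paths are bounded by $2$.

`Claim 1`: In the forward case, $(y_n)$ is alternating, with unique projections, for two closed linear families that contain $Tq$ for every probability vector $q$.

Let $f_k=y_{k-1}/y_k$. On $\Omega_i$ we have $f_k=(1+\alpha_k)/(1+A_k)$, by Lemma 5.3. So, for admissible $(k,m)$,
$$\sum_{\Omega_i}wf_k=1,\qquad \sum_{\Omega_i}wf_k\eta_m=\frac{1+A_k+G_m+F_{km}}{1+A_k}=1 .$$
Thus $\langle f_k,Tq\rangle=\langle f_k,y_m\rangle=1$. Also $\langle f_k,y_k\rangle=1$, since $y_{k-1}$ is a density. For $j=1,2$, the closed linear family
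$$L_j=\{\text{densities }s:\ \langle f_k,s\rangle=1\text{ for all }k\ge1\text{ with }k\equiv j\ (\mathrm{mod}\ 2)\}$$
therefore contains every $Tq$ and every $y_m$ with $m\ge1$ and $m\equiv j$. If $k\equiv j$ and $s\in L_j$, then $f_ks$ is a density, and (compare [4, Example 2.12])
$$D(y_{k-1},s)=D(y_{k-1},y_k)+D(y_{k-1},f_ks).$$
The last term is nonnegative and vanishes only for $s=y_k$. This proves the claim.

`Claim 2`: The same holds in the backward case.

Now let $f_k=\ln(y_k/y_{k-1})$. On $\Omega_i$ we have $f_k=\ell-\alpha_k$, where $\ell=\ln(P_{k,i}/P_{k-1,i})$. By (5), $A_k=V_k-V_{k-1}=\ell-d_k$. So, for admissible $(k,m)$,
$$\sum_{\Omega_i}wf_k=d_k,\qquad \sum_{\Omega_i}wf_k\eta_m=\ell(1+G_m)-A_k-F_{km}=d_k .$$
Since $B_k=\delta_k$ in every $\Omega_i$, we also have
$$\langle f_k,y_k\rangle=D(P_k,P_{k-1})+\delta_k=d_k.$$
Define $L_j$ by the equations $\langle f_k,s\rangle=d_k$ for $k\equiv j$. Again it contains every $Tq$ and every $y_m$ with $m\ge1$ and $m\equiv j$. For $k\equiv j$ and $s\in L_j$,
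$$D(s,y_{k-1})=D(s,y_k)+d_k.$$
The unique minimizer is $s=y_k$.

`Conclusion`: It remains to prove (b). Let $\Phi$ be the composition of $T$ with the affine map that defines $P_n$ from $p_n$. It is injective. Since the moments $G_n$ vanish,
$$\|y_n-TP_n\|_1=2\sum_iP_{n,i}\sum_{\omega\in\Omega_i}w_\omega\max\{1-\eta_n^\omega,0\}.$$
Every path is eventually equal to $1$, so this tends to zero by dominated convergence. $\square$

**Corollary 6.2.** Let $K\subset\mathbb R^J$ be nonempty, compact and connected. For either kind of projection, there is an alternating sequence as in Theorem 6.1(ii) that is relatively compact in $\ell^1$ and whose set of cluster points is an injective affine image of $K$.

*Proof.* Translate $K$ far into the positive orthant and fix a point of $K$. By connectedness, for each $j$ there is a closed polygonal path through this point at Hausdorff distance at most $1/j$ from $K$. Subdivide it so finely that its squared increments sum to less than $2^{-j}$. Running through these paths in turn gives a sequence that satisfies (i) and has cluster set $K$. Now apply (b). $\square$

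**Remark 6.3.**

(i) On a finite alphabet, backward projections onto linear families converge to the backward projection of $y_0$ onto the intersection [9, Theorem 3.2]. On a countable alphabet this can fail even when the sequence converges. Take $(p_n)$ constant, so that $y_n\to TP_0$. By (5),
$$D(Tq,y_0)=\sum_iq_i\ln q_i+\text{const}.$$
As $P_0$ is not uniform, $D(c,y_0)<D(TP_0,y_0)$.

(ii) The proof of [4, Theorem 4.1] uses that $y_n\to y$ implies $D(y,y_n)\to0$. Pauwels [16] studies the failure of this implication on curved finite-dimensional domains. In our examples it fails because letters of vanishing weight carry a part of $D(Tq,y_n)$ that offsets the motion of $p_n$.

(iii) None of the three main hypotheses of Theorem 3.1 can be omitted. The forward case of Theorem 6.1 shows that domination cannot be dropped, nor replaced by relative compactness in $L^1$. Statement (c) shows that forward projections cannot be replaced by backward ones. Theorem 4.1 for the Fermi–Dirac entropy, with the embedding used in Corollary 3.2, shows that linear families cannot be replaced by convex sets.

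(iv) Our families prescribe the expectations of countably many bounded functions. We do not claim that they can be taken to be marginal constraints, so Theorem 6.1 makes no assertion about iterative proportional fitting.
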